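# Exact Second-Order Cone Representation of Lorentzian Polynomials and the Inverse Wulff Problem in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the plane, finite dimensional inverse Wulff problems have exact semidefinite relaxations, because the area of a Wulff shape is a quadratic form. We show that exact conic formulations exist in every dimension and that $2\times2$ matrices suffice. More generally, for every Lorentzian polynomial $f$ of degree $d$ in $m$ variables, the hypograph of $f^{1/d}$ over the nonnegative orthant has an exact second-order cone representation of size $(2m)^{C(d)}$. The bound does not depend on the coefficients of $f$. Hence the inverse Wulff problem over a cone generated by $m$ anisotropies in $\mathbb R^d$ is a second-order cone program of size polynomial in $m$. Minkowski's problem for polytopes is a finite second-order cone program as well.

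## 1 Introduction

Among all bodies of a given volume, the Wulff shape has the least anisotropic surface energy. Let $\sigma:\mathbb R^d\to\mathbb R_+$ be an anisotropy, i.e. a convex positively homogeneous function. Its Wulff shape $W_\sigma$ is the convex set with support function $\sigma$. The boundary $\Gamma$ of a bounded Lipschitz domain $\Omega$ with outer normal $\mathbf n$ has the energy $L_\sigma(\Gamma)=\int_\Gamma\sigma(\mathbf n)\,dS$, and
$$
\Pi_\sigma(\Gamma)=\frac{L_\sigma(\Gamma)^d}{d^d\,|W_\sigma|\,|\Omega|^{d-1}}\ge1 .
$$
Ševčovič and Trnovská [19] proposed to recover the anisotropy from an observed shape $\Gamma$ by minimizing this ratio over a cone $\mathcal K$ of anisotropies. If $L(\Gamma)$ denotes the surface area, this inverse Wulff problem reads
$$
\max\ |W_\sigma|\qquad\text{s.t.}\quad L_\sigma(\Gamma)=L(\Gamma),\quad\sigma\in\mathcal K. \tag{1}
$$
For $d=2$ and cones of trigonometric polynomials they proved that a semidefinite relaxation of (1) is exact. When $\mathcal K$ contains all anisotropies, (1) is the variational form of Minkowski's problem (cf. [10], [18, Section 8.2]).

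Crystals are three dimensional, however, and for $d\ge3$ the volume is not quadratic in $\sigma$. By the Brunn–Minkowski inequality, (1) is still a convex problem, but convexity does not guarantee a conic formulation. Some convex semialgebraic sets have no semidefinite representation [15], and according to a recent preprint [11] this happens even for hyperbolicity cones. Second-order cones are more restrictive still, since they cannot represent the cone of positive semidefinite $3\times3$ matrices [6].

The purpose of this paper is to show that volume is free of these obstructions. We work with the Lorentzian polynomials of Brändén and Huh [4]. They include volume polynomials of convex bodies and of nef divisors, basis generating polynomials of matroids, and homogeneous stable polynomials with nonnegative coefficients. For every such $f$ of degree $d$ we prove that the cone
$$
H(f)=\{(x,\xi)\in\mathbb R^m_+\times\mathbb R_+\ |\ \xi\le f(x)^{1/d}\}
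$$
is a linear image of a linear section of a product of at most $(2m)^{C(d)}$ cones of positive semidefinite $2\times2$ matrices (Theorem 6.1).

Second-order cone representations were known for quadratic forms and monomials [3]. The closest earlier result is that of Sagnol and Harman [13], who treated $\det(\sum x_jA_j)$ with $A_j\succeq0$. Semidefinite representations related to elementary symmetric polynomials were found in [14]. These constructions use the special algebraic form of the polynomial. The general theorems of Helton and Nie [8] and Scheiderer [17] for smooth, positively curved boundaries give no bound on the size that is uniform in the coefficients. They also do not cover $H(f)$, because $f^{1/d}$ can be singular, and its curvature can degenerate, on the boundary of the orthant. To our knowledge, even the existence of a finite semidefinite representation of $H(f)$ was not known.

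Our proof has two parts. We cover the orthant by polynomially many cells on which $f$ is close to a monomial, with an accuracy depending only on $d$. On each cell we then write the tangent inequality for $f^{1/d}$ as an exact sum of squares of a special kind. Gluing local representations goes back to [8], and the passage from factorizations to representations is that of [7]. Working with squares of tensors of rank two, and absorbing small errors into them, is Scheiderer's idea [16, 17]. What is new here is the covering, and an absorption argument that works up to the singular boundary with constants independent of $m$.

Section 2 collects inequalities for Lorentzian polynomials. The cells are constructed in Section 3. Section 4 develops a calculus of sums of squares, which is applied to the tangent inequality in Section 5. The main theorem and its applications are in Section 6.

## 2 Preliminaries and notations

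### 2.1 Lorentzian polynomials

Let $d\ge2$. Write a homogeneous polynomial $f$ of degree $d$ on $\mathbb R^m$ as $f(x)=V(x,\dots,x)$, with $V$ symmetric and multilinear. Tuples of vectors may be inserted into $V$, and $z[r]$ stands for $r$ copies of $z$.

The polynomial $f$ is *Lorentzian* if its coefficients are nonnegative and, for every $(d-2)$-tuple $\beta$ in $\mathbb R^m_+$, the bilinear form $V(\beta,\cdot,\cdot)$ has at most one positive eigenvalue (see [4, 5] for equivalent definitions). Fixing some arguments of $V$ in $\mathbb R^m_+$ preserves this property. We use two known facts.

* The function $F=f^{1/d}$ is concave on $\mathbb R^m_+$ [4, Theorem 2.16, Proposition 2.33]. Thus $H(f)$ is a convex cone.
* For compact convex sets $W_j\subset\mathbb R^d$, the polynomial $|x_1W_1+\dots+x_mW_m|$ is Lorentzian [4, Theorem 4.1].

From now on $f$ is Lorentzian. Unless stated otherwise, $C$ and all implied constants depend only on $d$.

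### 2.2 Basic inequalities

The first three lemmas are essentially known; cf. [4, 9] for Lemma 2.2 and [1] for Lemma 2.3. We include short proofs.

**Lemma 2.1.** *Let $B=V(\beta,\cdot,\cdot)$ be as above and let $p,p_1,p_2,z_1,z_2\in\mathbb R^m_+$.*

(i) *$B(p,p)B(z_1,z_2)\le2B(p,z_1)B(p,z_2)$.*

(ii) *If $B(p_1,p_2)>0$, there is a linear map $\Phi:\mathbb R^m\to\mathbb R^m$ such that*
$$
B(y,y)=\frac{2B(p_1,y)B(p_2,y)}{B(p_1,p_2)}-|\Phi y|^2\qquad\text{for all }y\in\mathbb R^m .
$$

*Proof.* (i) We may assume $B(p,p)=1$. Then $-B$ is positive semidefinite on the $B$-orthogonal complement of $p$. Write $z_j=s_jp+z_j^\perp$ with $s_j=B(p,z_j)\ge0$. Since $B(z_j,z_j)\ge0$, we have $-B(z_j^\perp,z_j^\perp)\le s_j^2$. The Cauchy–Schwarz inequality gives $B(z_1,z_2)\le2s_1s_2$.

(ii) We must show that the fraction is at least $B(y,y)$. By continuity and scaling, assume $B(p_j,p_j)=1$. Put $c=B(p_1,p_2)$ and $p_\pm=p_1\pm p_2$. Then $B(p_+,p_-)=0$ and $B(p_\pm,p_\pm)=2\pm2c$. Write $y=sp_++y^\perp$ and $r=-B(y^\perp,y^\perp)\ge0$. As $B(p_-,y)^2\le2(c-1)r$, the difference equals
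$$
\frac{B(p_+,y)^2-B(p_-,y)^2}{2c}-2(c+1)s^2+r\ \ge\ \frac{2(c+1)s^2+r}{c}\ \ge\ 0.\qquad\square
$$

**Lemma 2.2.** *For $w,z\in\mathbb R^m_+$ and a $(d-1)$-tuple $\theta$ in $\mathbb R^m_+$,*
$$
f(w)\,V(\theta,z)\le2^{d-1}\,V(w[d-1],z)\,V(\theta,w).
$$

*Proof.* By continuity, assume that $f\ne0$ and all vectors are strictly positive. By Lemma 2.1(i) with $p=w$, the ratio
$$
V(\theta_1,\dots,\theta_r,w[d-1-r],z)\,/\,V(\theta_1,\dots,\theta_r,w[d-r])
$$
at most doubles when $r$ increases by one. $\square$

**Lemma 2.3.** *Let $b$ be a $d$-tuple in $\mathbb R^m_+$ with $V(b)>0$, and let $S\subset\mathbb R^m_+$. Suppose that replacing any one entry of $b$ by an element of $S$ gives a value of $V$ at most $C_0V(b)$. Then $V\le C(d,C_0)V(b)$ on $S^d$.*

*Proof.* Let $V(b)=1$, and let $\lambda_r$ be the supremum of the values obtained by at most $r$ replacements. For $r\ge2$ and $z_1,\dots,z_r\in S$, put
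$$
B=V(\cdot,\cdot,z_3+b_3,\dots,z_r+b_r,b_{r+1},\dots,b_d),\qquad p=b_1+b_2 .
$$
Then $B(p,p)\ge2$ and $B(p,z_j)\le2^{r-1}\lambda_{r-1}$. Lemma 2.1(i) gives
$$
V(z_1,\dots,z_r,b_{r+1},\dots,b_d)\le B(z_1,z_2)\le4^{r-1}\lambda_{r-1}^2 .
$$
The same holds for any other $r$ positions, and induction completes the proof. $\square$

The next lemma adapts Maurey's sampling argument [12]. The number of samples does not depend on $m$.

**Lemma 2.4.** *Let $S\subset\mathbb R^m_+$ be a polytope, let $x\in\mathbb R^m_+$ satisfy $f(x)=1$, and let $V\le C_0$ on $(S\cup\{x\})^d$. Let $\bar a$ be the average of $N$ independent copies of a random point of $S$ with mean $a$. If $\eta>0$ and $N\ge N(d,C_0,\eta)$, then with probability at least $1-\eta$,*
$$
|V(\theta,\bar a-a)|\le\eta\qquad\text{for all }\theta\in S^{d-1}.
$$

*Proof.* In this proof constants may depend on $C_0$. Put $z=\bar a-a$ and $S^*=\{x\}\cup(x+S)$. Let $\lambda_r$ be the supremum of $|V(\theta,z)|$ over tuples with $r$ entries in $S^*$ and $d-1-r$ entries in $\{x+a,x+\bar a\}$.

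Expand $V((x+a)[j],(x+\bar a)[d-j])$ as an average over tuples of sample indices. Terms with distinct indices have mean $f(x+a)$, and terms with disjoint index sets are independent. The mean square deviation from $f(x+a)$ is therefore $O(1/N)$. Taking differences in $j$ gives $\mathbb E\lambda_0^2=O(1/N)$.

Let $r\le d-2$, and let $\beta$ have $r$ entries in $S^*$ and $d-2-r$ entries in $\{x+a,x+\bar a\}$. For $B=V(\beta,\cdot,\cdot)$ and $p=x+a$ we have
$$
B(p,p)\ge1,\qquad|B(p,z)|\le\lambda_r,\qquad|B(z,z)|\le2\lambda_r .
$$
Lemma 2.1(ii) with $p_1=p_2=p$ gives $|\Phi z|^2=O(\lambda_r)$, and $|\Phi w|=O(1)$ for $w\in S^*$. By polarization, $B(w,z)=O(\sqrt{\lambda_r})$. Thus $\lambda_{r+1}=O(\sqrt{\lambda_r})$.

Finally, every point of $S$ is a difference of two points of $S^*$. Hence $|V(\theta,z)|\le2^{d-1}\lambda_{d-1}$ on $S^{d-1}$, and Chebyshev's inequality for $\lambda_0$ proves the claim. $\square$

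### 2.3 Second-order cone representations

Let $\mathcal S^2_+$ be the cone of positive semidefinite $2\times2$ matrices, which is the three dimensional second-order cone. A cone has a *second-order cone representation of size $N$* if it is a linear image of the intersection of $(\mathcal S^2_+)^N$ with a linear subspace. A scalar variable or a linear inequality costs at most one factor. Sizes add under Minkowski sums.

## 3 Decomposition of the orthant into cells

Let $G_1,\dots,G_k$ be finite nonempty subsets of $\mathbb R^m_+$, regarded as disjoint. We call them *blocks* and their elements *generators*, and we write $i(g)=i$ for $g\in G_i$. The *type* $\gamma(A)\in\mathbb Z^k_+$ of a tuple $A$ of generators counts its entries in each block. The unit vectors of $\mathbb R^k$ are denoted by $\mathbf 1_i$, and those of $\mathbb R^m$ by $e_j$.

**Definition 3.1.** An *$\varepsilon$-cell* consists of blocks $G_1,\dots,G_k$, integers $\alpha_i\ge1$ with $\sum\alpha_i=d$, a number $c>0$, and a polyhedral cone $T\subset\mathbb R^k_+$ containing a strictly positive vector, such that:

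* **(C1)** $|V(A)-c|\le\varepsilon^2c$ for every $d$-tuple $A$ of type $\alpha$;
* **(C2)** $t^{\gamma(A)}V(A)\le\varepsilon^2c\,t^\alpha$ for every other $d$-tuple $A$ of generators and all $t\in T$;
* **(C3)** for every $(d-1)$-tuple $\theta$ of generators and all generators $g_1,g_2$, the linear form $t_{i(g_1)}V(\theta,g_1)-t_{i(g_2)}V(\theta,g_2)$ does not change sign on $T$.

The *domain* of the cell is the convex cone
$$
X=\Big\{\sum_iM_ia_i\ \Big|\ a_i\in\operatorname{conv}G_i,\ M\in T,\ M_i>0\text{ for all }i\Big\}.
$$

**Proposition 3.1.** *Suppose that every variable occurs in $f$, and let $0<\varepsilon<1$. Then $\{x\in\mathbb R^m_+\,|\,f(x)>0\}$ is covered by the domains of at most $(2m)^{C(d,\varepsilon)}$ $\varepsilon$-cells. The same bound holds for the number of generators of each cell and for the number of inequalities defining $T$.*

*Proof.* We construct a cell for a given $x$ with $f(x)=1$, and then count the possible domains. A large $R$ and a small $\eta$ will be chosen in terms of $d$ and $\varepsilon$. The constants $C$ do not depend on them.

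*Step 1: a reference tuple.* By Lemma 2.2, $V(x[d-1],e_j)>0$ for all $j$. The point $x$ is a convex combination of the vectors $\tilde e_j=e_j/V(x[d-1],e_j)$. Repeated use of Lemma 2.2 shows that $V\le C$ on tuples of these vectors. Since $f(x)=1$, some tuple satisfies $V(\tilde e_{j_1},\dots,\tilde e_{j_d})\ge1$.

Choose $b_l=s_le_{j_l}$, with $s_l$ an integer power of $2$, so that $\tilde e_{j_l}\le b_l\le2\tilde e_{j_l}$. Then $1\le V(b)\le C$. Put
$$
\kappa_l(z)=V(b_1,\dots,b_{l-1},z,b_{l+1},\dots,b_d)/V(b).
$$
We have $\kappa_l(e_j)=c_{lj}/s_l$, where the matrix $(c_{lj})$ depends only on $f$ and $j_1,\dots,j_d$.

Moreover, $\max_l\kappa_l(e_j)>0$. Otherwise Lemma 2.3 with $S=\{\tilde e_1,\dots,\tilde e_m\}\cup\mathbb R_+e_j$ would show that the $j$-th variable does not occur in $f$. Set $z_j=e_j/\max_l\kappa_l(e_j)$. As $\kappa_l(\tilde e_j)\le C$, the point $x$ is a nonnegative combination of the $z_j$ with total weight at most $C$.

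*Step 2: the blocks and the cone $T$.* Join $l,l'\in\{1,\dots,d\}$ by an edge if, for some $j$, the numbers $\kappa_l(e_j)$ and $\kappa_{l'}(e_j)$ are positive with ratio in $[R^{-2},R^2]$. Let $I_1,\dots,I_k$ be the components of this graph and put $\alpha_i=|I_i|$.

For each $j$, the indices $l$ with $\kappa_l(z_j)=1$ lie in one component $I_{i(j)}$, and $\kappa_l(z_j)<R^{-2}$ outside it. The map $j\mapsto i(j)$ defines types of tuples of the $z_j$. Let
$$
T=\{t\in\mathbb R^k_+\ |\ R\,t_{i(j)}\kappa_l(z_j)\le t_i\ \text{ for all }j,\ i\ne i(j),\ l\in I_i\}.
$$
This cone contains every positive $t$ whose coordinate ratios are at most $R$.

Let $t\in T$ be positive. Let $t^*$ be either $t$ or the vector obtained by multiplying one coordinate of $t$ by $R$. Then $t^*_{i(j)}\kappa_l(z_j)\le t^*_i$ for all $j$, $i$ and $l\in I_i$. Apply Lemma 2.3 to the tuple with entries $t^*_ib_l$, $l\in I_i$, and to $S=\{t^*_{i(j)}z_j\}$. It gives $(t^*)^\gamma V(A)\le C(t^*)^\alpha$ for each $d$-tuple $A$ of the $z_j$ of type $\gamma$.

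The choice $t^*=(1,\dots,1)$ yields $V(A)\le C$. If $\gamma\neq\alpha$, we multiply a coordinate with $\gamma_i>\alpha_i$ and obtain
$$
t^\gamma V(A)\le CR^{-1}t^\alpha\qquad(t\in T). \tag{2}
$$

Write $x=\sum M_ia_i$ with $0\le M_i\le C$ and $a_i\in S_i=\operatorname{conv}\{z_j\,|\,i(j)=i\}$. By (2), types other than $\alpha$ contribute at most $C/R$ to $f(x)=1$. For large $R$ it follows that every $S_i$ is nonempty and
$$
M_i\ge1/C,\qquad c:=V(a_1[\alpha_1],\dots,a_k[\alpha_k])\ge1/C .
$$
In particular, $M\in T$ for large $R$.

*Step 3: the generators.* Put $|z|_i=\max_\theta|V(\theta,z)|/V(b)$, where $\theta$ runs over the tuples of the $z_j$ of type $\alpha-\mathbf 1_i$. Represent $a_i$ as the mean of a random vector $z_j$ with $i(j)=i$. By Lemma 2.4 with $S=\operatorname{conv}\{z_1,\dots,z_m\}$, an average $\bar a_i$ of $N=N(d,\eta)$ samples satisfies $|\bar a_i-a_i|_i\le\eta$ with probability at least $1-\eta$.

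Fix one such outcome $a_i^0$. Let $G_i^0$ be the set of all averages $g$ of $N$ vectors $z_j$ with $i(j)=i$ for which $|g-a_i^0|_i\le2\eta$. Define
$$
G_i=\{(1-\eta)g+\eta z_j\ |\ g\in G_i^0,\ i(j)=i\}.
$$
Then $|G_i|\le m^{N+1}$ and $G_i\subset S_i$. Since $\bar a_i\in G_i^0$ with probability at least $1-\eta$,
$$
a_i=\mathbb E\,\bar a_i\in(1-\eta)\operatorname{conv}G_i^0+\eta S_i=\operatorname{conv}G_i .
$$
So $x$ lies in the domain. Every $g\in G_i$ satisfies $|g-a_i|_i\le C\eta$. Changing one entry at a time gives (C1) for small $\eta$, and (2) gives (C2) for large $R$.

*Step 4: counting.* Record the indices $j_1,\dots,j_d$, the components $I_i$, the ratios $s_l/s_{l'}$ within each component, the map $j\mapsto i(j)$, and the sample indices of each $a_i^0$.

There are polynomially many records. Indeed, along an edge the ratio $s_l/s_{l'}$ is a power of $2$ within a factor $R^2$ of one of the numbers $c_{lj}/c_{l'j}$. The map $i(\cdot)$ is determined by the position of each ratio $s_l/s_{l'}$ relative to these at most $m$ numbers.

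If two points have the same record, their tuples $b$ differ by a positive factor $\lambda_i$ on each $I_i$. Under this change $G_i$ is multiplied by $\lambda_i$ and the $i$-th coordinate of $T$ is divided by $\lambda_i$. Hence the two domains coincide, and one cell per record suffices.

To obtain (C3), cut $T$ into pieces on which every ratio $t_i/t_{i'}$ stays between consecutive numbers among $0$, $\infty$ and the quotients $V(\theta,g_2)/V(\theta,g_1)$. Keep the pieces containing a positive vector. Since $k\le d$, their number is polynomial. $\square$

## 4 A calculus of sums of squares

### 4.1 Kernels

Let $Z$ be a set. A *kernel* is a real function on $Z\times Z$. For a function $h$ on $Z$, we write $h$ for its value at the first point, $h'$ for its value at the second point, and $\Delta h=h-h'$. Define
$$
\mathcal N=\Big\{\sum_j a_jb_j'\ \Big|\ a_j,b_j\ge0\Big\},\qquad
\mathcal P=\Big\{\sum_j(a_jb_j'+\tilde a_j\tilde b_j')^2\Big\},
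$$
where the letters denote functions on $Z$. Then $\mathcal N\subset\mathcal P$, $\mathcal N\mathcal N\subset\mathcal N$ and $\mathcal N\mathcal P\subset\mathcal P$.

In Section 5, $n$ will be $m$ plus the number of generators of a cell. **All such sums are required to have at most $n^C$ terms.** Our arguments respect this requirement. They use a number of successive steps bounded in terms of $d$, and each step multiplies two expressions or adds at most $n^C$ of them.

A kernel $b$ is called *bounded* if $C\pm b\in\mathcal N$. For $q\in\mathcal P$ we write
$$
\varphi=O(q)\quad\Longleftrightarrow\quad Cq\pm\varphi\in\mathcal P .
$$
For a function of one point and a constant $q$, these notions have their usual meaning. A family $w_j\in\mathcal N$ with bounded sum is called a family of *weights*. Constants are always uniform over the indices of a family.

The relation $O(\cdot)$ is additive and transitive. For $w\in\mathcal N$ and bounded $b$,
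$$
w\,O(q)=O(wq),\qquad b\,O(q)=O(q).
$$
The second rule follows from the identity
$$
2(C^2q\pm b\varphi)=(C+b)(Cq\pm\varphi)+(C-b)(Cq\mp\varphi).
$$
The same identity with $q=1$ shows that products of bounded kernels are bounded. Weighted sums of bounded kernels are bounded too. We use these rules without further mention.

**Lemma 4.1.** *Let $r_j=a_jb_j'$ be at most $C$ products of positive functions. Let $\lambda_j\ge0$ be rationals with denominators at most $C$ and $\sum\lambda_j=1$. Then $\sum\lambda_jr_j-\prod r_j^{\lambda_j}\in\mathcal P$.*

*Proof.* For two terms put $H_l=r_1^{l/N}r_2^{1-l/N}$, where $N$ is a common denominator. The expression is a nonnegative combination of the second differences
$$
H_{l+1}-2H_l+H_{l-1}=(\sqrt{H_{l+1}}-\sqrt{H_{l-1}})^2\in\mathcal P .
$$
The general case follows by induction. $\square$

### 4.2 Monomials

Let $\alpha$ be as in Definition 3.1, and let $t:Z\to(0,\infty)^k$ satisfy $t^\alpha=1$. Put
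$$
\rho_i=t_i/t_i',\qquad\delta_i=\rho_i-1,\qquad D=\sum_i\alpha_i\delta_i .
$$
Since $\rho^\alpha=1$, Lemma 4.1 gives $D\in\mathcal P$. All exponents below are rational, with numerators and denominators bounded by $C$.

**Lemma 4.2.** (i) *If $h=ct^\gamma$ with a constant $c\ge0$, and $h\le C$ on $Z$, then*
$$
\Delta h=h'\langle\gamma,\delta\rangle+O(D),\qquad(\Delta h)^2=O(D).
$$
(ii) *If $|\psi|\le C$ on $Z$, then $\delta_i\Delta\psi=O((\Delta\psi)^2+D)$.*

*Proof.* First let $\gamma$ lie in the standard simplex, and put $e(\gamma)=\langle\gamma,\rho\rangle-\rho^\gamma\in\mathcal P$. As $\alpha_i\ge1$, the point $\gamma^*=(\alpha-\gamma)/(d-1)$ also lies in the simplex. By Lemma 4.1,
$$
D-e(\gamma)-(d-1)e(\gamma^*)=\rho^\gamma+(d-1)\rho^{\gamma^*}-d\in\mathcal P .
$$
Thus $e(\gamma)=O(D)$, that is,
$$
\rho^\gamma-1=\langle\gamma,\delta\rangle+O(D). \tag{3}
$$
Adding a bounded multiple of $\alpha$ to $\gamma$ preserves (3). So (3) holds for $\gamma=\mathbf 1_i/2$ and whenever $\sum|\gamma_i|\le1/(d+1)$.

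(i) Choose $N\le C$ so that (3) holds for $\pm\gamma/N$. The kernels $H_l=h^{l/N}(h')^{1-l/N}$, $0\le l\le N$, are bounded. Their second differences are $H_l(\rho^{\gamma/N}+\rho^{-\gamma/N}-2)=O(D)$. Therefore
$$
\Delta h=N(H_1-H_0)+O(D)=h'\langle\gamma,\delta\rangle+O(D).
$$
Apply this to $h$ and $h^2$ in the identity $(\Delta h)^2=\Delta(h^2)-2h'\Delta h$. The linear terms cancel, which gives the second claim.

(ii) We may assume $|\psi|\le1/2$. Put $\chi=\sqrt{\rho_i}-1$. By (3), $\chi^2=\delta_i-2\chi=O(D)$. The kernels
$$
S_\pm=\big((\psi\pm1)\sqrt{\rho_i}-(\psi'\pm1)\big)^2=(\Delta\psi+\psi\chi\pm\chi)^2
$$
belong to $\mathcal P$, and
$$
(1-\psi)S_++(1+\psi)S_-+2\psi^2\chi^2=2(\Delta\psi)^2+2\chi^2 .
$$
Hence $S_\pm=O((\Delta\psi)^2+D)$. The claim follows from $4\chi\Delta\psi=S_+-S_--4\psi\chi^2$ and $\delta_i=2\chi+\chi^2$. $\square$

### 4.3 Kernels of the first order

For $q\in\mathcal P$, let $\mathcal L(q)$ be the class of kernels $\sum_jw_jb_j\Delta\psi_j$, where the $w_j$ are weights, the $b_j$ are bounded, $|\psi_j|\le C$, and
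$$
\sum_jw_j(\Delta\psi_j)^2=O(q).
$$
Such a kernel plays the role of a quantity of size $\sqrt q$. The class is preserved by multiplication by bounded kernels. For weights $w_j$ we have $\sum w_j\mathcal L(q_j)\subset\mathcal L(\sum w_jq_j)$.

**Lemma 4.3.** *If $\varphi\in\mathcal L(q)$ and $\tilde\varphi\in\mathcal L(\tilde q)$, then $\varphi\tilde\varphi=O(q+\tilde q)$ and $\delta_i\varphi=O(q+D)$.*

*Proof.* Since $(\Delta\psi\pm\Delta\tilde\psi)^2=(\Delta(\psi\pm\tilde\psi))^2\in\mathcal P$, we have $\Delta\psi\,\Delta\tilde\psi=O((\Delta\psi)^2+(\Delta\tilde\psi)^2)$. Multiply by the bounded factors and sum with the weights. The second claim follows in the same way from Lemma 4.2(ii). $\square$

## 5 The tangent inequality on a cell

Fix an $\varepsilon$-cell, where $\varepsilon$ is sufficiently small in terms of $d$ alone. After rescaling all generators by a common factor, we have $c=1$. Put $K=d!/\prod\alpha_i!$. All tuples in this section consist of generators.

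### 5.1 Normalization

Fix $v_i\in G_i$. For $x=\sum M_ia_i\in X$, conditions (C1) and (C2) give
$$
\nabla f(x)\cdot v_i=K\alpha_ir_i,\qquad r_i=(1+O(\varepsilon^2))M^\alpha/M_i .
$$
Define $t_i=(r^\alpha)^{1/(d-1)}/r_i$. Then $t_i=(1+O(\varepsilon^2))M_i$ and $t_ir_i=t^\alpha$. Moreover, $t$ is homogeneous of degree one in $x$.

Let $Z=\{x\in X\,|\,t^\alpha=1\}$. This set meets every ray of $X$. For each $x\in Z$ choose numbers $\mu_g\ge0$ such that
$$
x=\sum_g\mu_gt_{i(g)}g,\qquad\sum_{g\in G_i}\mu_g=1+O(\varepsilon^2).
$$
On $Z$ we have
$$
\nabla f(x)\cdot t_iv_i=K\alpha_i . \tag{4}
$$

We apply Section 4 to this $Z$ and $t$, and denote the two points by $x$ and $x'$. Put
$$
\hat g=t'_{i(g)}g,\qquad\tilde x_i=\sum_{g\in G_i}\mu_g\hat g,\qquad\tilde x=\sum_i\tilde x_i,\qquad y=\tilde x-x' .
$$
Thus $x=\sum\rho_i\tilde x_i$. For a $d$-tuple $A$, write $[A]=V(\hat A)=(t')^{\gamma(A)}V(A)$. If $\gamma(A)=\alpha$, then $[A]$ is a constant equal to $1+O(\varepsilon^2)$. Otherwise $[A]=O(\varepsilon^2)$.

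The letter $\beta$ will denote an ordered $(d-2)$-tuple, and $B_\beta=V(\hat\beta,\cdot,\cdot)$. Put
$$
w_g=\mu_g+\mu_g',\qquad\nu_g=\mu_g'\Big/\sum_{g_1\in G_{i(g)}}\mu'_{g_1} .
$$
Then $\nu$ is a probability distribution on each block, and $2w_g-\nu_g\in\mathcal N$. A tuple or set used as a subscript of $\mu$, $w$ or $\nu$ indicates the product over its entries.

By Taylor's formula,
$$
\begin{aligned}
f(\tilde x)-f(x')-\nabla f(x')\cdot y&=\sum_\beta\pi_\beta B_\beta(y,y),\\
(\nabla f(\tilde x)-\nabla f(x'))\cdot z&=\sum_\beta\tilde\pi_\beta B_\beta(z,y),
\end{aligned}\tag{5}
$$
where
$$
\pi_\beta=d(d-1)\int_0^1(1-s)\prod_{g\in\beta}\big(s\mu_g+(1-s)\mu_g'\big)\,ds
$$
and $\tilde\pi_\beta$ is the same expression without the factor $1-s$ in front of the product. Both are combinations of the same $2^{d-2}$ products as $w_\beta$, with coefficients in $[1/C,C]$. In particular, $w_\beta$, $\pi_\beta$ and $\tilde\pi_\beta$ are families of weights.

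### 5.2 Splitting of the Hessian

A *frame* $P$ is a set containing exactly one generator from each block. Note that $\sum_P\nu_P=1$. We call $\beta$ *leading* if $\gamma(\beta)\le\alpha$ componentwise. We call it *null* if $V(\beta,\cdot,\cdot)$ vanishes on all pairs of generators.

**Lemma 5.1.** *For every non-null $\beta$ and every frame $P$, there are $p_1,p_2\in P$, possibly equal, such that $\tau=[\beta,p_1,p_2]$ satisfies*
$$
[\beta,g_1,g_2]\le C\tau\qquad\text{for all generators }g_1,g_2\text{ and all }x'\in Z .
$$
*In particular, $\tau>0$. If $\beta$ is leading, then $(\beta,p_1,p_2)$ has type $\alpha$. Otherwise $\tau=O(\varepsilon^2)$.*

*Proof.* Choose the pair maximizing $t_{i(p_1)}t_{i(p_2)}V(\beta,p_1,p_2)$ at a fixed relative interior point $t$ of $T$. By (C3), changing one member of the pair within $P$ does not increase this quantity anywhere on $T$. Each $t'$ agrees with a point of $T$ up to factors $1+O(\varepsilon^2)$. Hence $B_\beta(\hat p_1+\hat p_2,s)\le C\tau$, where $s=\sum_{p\in P}\hat p$.

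It follows that $B_\beta(s,s)\le C\tau$. For $\tau>0$ this is Lemma 2.1(i) with $p=\hat p_1+\hat p_2$, and for $\tau=0$ it follows from maximality. Since $f(s)\ge1/2$ and $V(s[d-1],\hat g)\le C$, two applications of Lemma 2.2 give $[\beta,g_1,g_2]\le CB_\beta(s,s)\le C\tau$.

A leading $\beta$ extends to a tuple of type $\alpha$. Then $\tau\ge1/C$, which forces the type of $(\beta,p_1,p_2)$ to be $\alpha$. Other tuples $\beta$ have no such extension. $\square$

For given $\beta$ and $P$, let $\Phi$ be the map from Lemma 2.1(ii) for $V(\beta,\cdot,\cdot)$ and $p_1,p_2$. Define
$$
\Lambda_0=(t')^{\gamma(\beta)/2}\Phi,\qquad\Lambda_j=B_\beta(\hat p_j,\cdot)/\sqrt\tau\quad(j=1,2).
$$
For null $\beta$, set all three maps equal to zero. On the span of the generators,
$$
B_\beta(z,y)=\Lambda_1z\,\Lambda_2y+\Lambda_2z\,\Lambda_1y-\langle\Lambda_0z,\Lambda_0y\rangle . \tag{6}
$$
In particular,
$$
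|\Lambda_0\hat g|^2\le2\,\Lambda_1\hat g\,\Lambda_2\hat g . \tag{7}
$$

Each $\Lambda_j$ has the form $(t')^{\gamma}\Phi_j$, with a half-integer exponent $\gamma$ and a fixed linear map $\Phi_j$. Define the function $\omega_j=t^\gamma\Phi_jx$ on $Z$ and the kernel
$$
E_j=E_j(\beta,P)=|\Delta\omega_j|^2\in\mathcal P .
$$

**Lemma 5.2.** *For $j=0,1,2$ and every fixed unit vector $\zeta$,*
$$
\langle\zeta,\Lambda_jy\rangle\in\mathcal L(E_j+D),\qquad|\Lambda_jy|^2=E_j+O(\varepsilon(E_j+D)).
$$

*Proof.* Let $\beta$ be non-null. Put $h_g=t^{\gamma+\mathbf 1_{i(g)}}|\Phi_jg|$, so that $h_g'=|\Lambda_j\hat g|$. By Lemma 5.1 and (7),
$$
|\Lambda_j\hat g|\le C\sqrt\tau . \tag{8}
$$

We claim that each $h_g$ is either $O(\varepsilon)$ or constant. If $\beta$ is not leading, this follows from (8). If $\beta$ is leading, then $\tau$ is constant. For $j=1,2$, the quantity $\Lambda_j\hat g=[\beta,p_j,g]/\sqrt\tau$ is constant when $(\beta,p_j,g)$ has type $\alpha$, and is $O(\varepsilon^2)$ otherwise. By (7), $|\Lambda_0\hat g|=O(\varepsilon)$ unless both tuples have type $\alpha$. In that case $(\beta,g,g)$ has type $\alpha$ too, and $|\Lambda_0\hat g|$ is constant by (6). This proves the claim.

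Write $\Phi_jg=|\Phi_jg|\zeta_g$ with unit vectors $\zeta_g$. Then $\omega_j=\sum\mu_gh_g\zeta_g$ has norm at most $C$, and
$$
\Lambda_jy=\Delta\omega_j-\sum_g\mu_g\,\Delta h_g\,\zeta_g .
$$
By the claim and Lemma 4.2(i), $\Delta h_g\in\varepsilon\mathcal L(D)$. Completing $\zeta$ to an orthonormal basis shows that $E_j-\langle\zeta,\Delta\omega_j\rangle^2\in\mathcal P$. Hence $\langle\zeta,\Delta\omega_j\rangle\in\mathcal L(E_j)$, which gives the first assertion. For the second, expand the square and use Lemma 4.3. $\square$

### 5.3 Estimates of the indefinite terms

The term $|\Lambda_0y|^2$ enters the tangent inequality with the right sign. We now show that the terms containing $\Lambda_1y$ and $\Lambda_2y$ are negligible. The comparison of neighbouring forms $B_\beta$ used for this is akin to the Bochner argument of [20]. Put
$$
Q_0=\sum_{\beta,P}w_\beta\nu_PE_0,\qquad Q_1=\sum_{\beta,P}w_\beta\nu_P(E_1+E_2),\qquad Q=D+Q_0+Q_1,
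$$
$$
q_\beta=D+\sum_P\nu_P(E_0+E_1+E_2),\qquad q_\beta^\sharp=Q+\sum_J\sum_{\beta^*}\Big(\prod_{l\in J}\nu_{\beta_l^*}\Big)q_{\beta^*}.
$$
Here $J$ runs over all sets of positions, including the empty set, and $\beta^*$ runs over the tuples agreeing with $\beta$ outside $J$. Since $\sum w_g$ is bounded and $2w_g-\nu_g\in\mathcal N$,
$$
\sum_\beta w_\beta q_\beta^\sharp=O(Q). \tag{9}
$$

**Lemma 5.3.** *For every $\beta$ and every generator $g$, we have $B_\beta(\hat g,y)\in\varepsilon\mathcal L(q_\beta^\sharp)$.*

*Proof.* *Step 1.* Let $z=\hat g$, or $z=\hat g-\hat g_1$ with $g,g_1$ in the same block. Then $\Lambda_jz$ is a fixed unit vector times a bounded function of $x'$. Averaging (6) with the weights $\nu_P$ and using Lemma 5.2, we get $B_\beta(z,y)\in\mathcal L(q_\beta)$.

Suppose in addition that $B_\beta(z,\hat g_2)=O(\varepsilon^2)$ for all generators $g_2$. Then $|\Lambda_jz|=O(\varepsilon)$ for all $j$. If $\beta$ is not leading, this follows from (8). If it is leading, then $\Lambda_1z$, $\Lambda_2z$ and $B_\beta(z,z)$ are $O(\varepsilon^2)$, and (6) bounds $|\Lambda_0z|^2$. Hence
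$$
B_\beta(z,y)\in\varepsilon\mathcal L(q_\beta). \tag{10}
$$
The additional assumption always holds for $z=\hat g-\hat g_1$. It holds for $z=\hat g$ unless $(\beta,g)$ has type $\alpha-\mathbf 1_l$ for some $l$. Only this case remains.

*Step 2.* Let $Y_l$ be the average of $V(\hat\theta,y)$ over tuples $\theta$ of type $\alpha-\mathbf 1_l$, whose entries are drawn independently from their blocks according to $\nu$. By Step 1, $Y_l\in\mathcal L(Q)$.

Given $(\beta,g)$ of this type, redraw its entries one at a time, starting with $g$. Each change is of the form (10) for the tuple $\beta^*$ of the other $d-2$ entries. Up to order, $\beta^*$ arises from $\beta$ by filling some positions with $\nu$-distributed generators. Therefore
$$
B_\beta(\hat g,y)-Y_l\in\varepsilon\mathcal L(q_\beta^\sharp). \tag{11}
$$

*Step 3.* It remains to prove $Y_l\in\varepsilon\mathcal L(Q)$. Using (4) at both points,
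$$
\begin{aligned}
(\nabla f(\tilde x)-\nabla f(x'))\cdot\hat v_i&=\nabla f(\tilde x)\cdot\hat v_i-\nabla f(x)\cdot t_iv_i\\
&=-d\sum_\theta\mu_\theta\,\Delta\big(t^{\gamma(\theta,v_i)}V(\theta,v_i)\big).
\end{aligned}
$$
The terms of type $\alpha$ vanish, and the other monomials are $O(\varepsilon^2)$. By Lemma 4.2(i), this kernel lies in $\varepsilon\mathcal L(D)$.

By (5), it also equals $\sum_\beta\tilde\pi_\beta B_\beta(\hat v_i,y)$. By (9)–(11), it agrees modulo $\varepsilon\mathcal L(Q)$ with
$$
\sum_l\Big(\sum_{\gamma(\beta)=\alpha-\mathbf 1_i-\mathbf 1_l}\tilde\pi_\beta\Big)Y_l .
$$
Up to $\varepsilon^2$ times a bounded kernel, the inner sum is $K\alpha_i\alpha_l$ for $l\ne i$ and $K\alpha_i(\alpha_i-1)$ for $l=i$. Consequently,
$$
\sum_l\alpha_lY_l-Y_i\in\varepsilon\mathcal L(Q)\qquad\text{for every }i .
$$
Multiplying by $\alpha_i$ and summing gives $(d-1)\sum_l\alpha_lY_l\in\varepsilon\mathcal L(Q)$. Hence every $Y_i$ lies in $\varepsilon\mathcal L(Q)$. $\square$

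**Lemma 5.4.** *We have $Q_1=O(\varepsilon Q)$ and $\sum_{\beta,P}\pi_\beta\nu_P\,\Lambda_1y\,\Lambda_2y=O(\varepsilon Q)$.*

*Proof.* By (9) and Lemmas 4.3 and 5.2, it suffices to find $q_{\beta,P}\in\mathcal P$ such that
$$
\Lambda_1y,\ \Lambda_2y\in\varepsilon\mathcal L(q_{\beta,P}),\qquad\sum_P\nu_Pq_{\beta,P}=O(q_\beta^\sharp).
$$
For null $\beta$ there is nothing to prove. For leading $\beta$, take $q_{\beta,P}=q_\beta^\sharp$ and use Lemma 5.3.

In the remaining case, some block $G_i$ occurs more than $\alpha_i$ times in $\beta$. Fix one such entry $g$. Let $q_{\beta,P}$ be the sum of $q_{\beta^*}$ over the $k$ tuples $\beta^*$ obtained by replacing this entry by an element of $P$. Its $\nu$-average is $O(q_\beta^\sharp)$.

We treat $\Lambda_1$, the case of $\Lambda_2$ being symmetric. Let $\beta^*$ be the tuple in which $g$ is replaced by $p_1$. Then
$$
\Lambda_1y=B_{\beta^*}(\hat g,y)/\sqrt\tau,\qquad\tau=[\beta^*,p_2,g].
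$$
In particular, $\beta^*$ is not null. For an arbitrary frame $P^*$, mark the objects associated with $(\beta^*,P^*)$ by a star. Since $[\beta^*,p_j^*,g]=[\beta,p_1,p_j^*]\le C\tau$, the definitions and (7) give
$$
|\Lambda_j^*\hat g|/\sqrt\tau\le C\sqrt{\tau/\tau^*},\qquad j=0,1,2. \tag{12}
$$

The tuple $\beta^*$ still contains a subtuple $\theta_0$ of $\alpha_i$ entries from $G_i$. Let $s$ be the sum of $\hat p$ over $p\in P\setminus G_i$. Comparing types with $\alpha$, we find
$$
V(\hat\theta_0,s[d-\alpha_i])\ge1/2,\qquad V(\hat\theta_0,s[d-\alpha_i-1],\hat g)=O(\varepsilon^2).
$$
Apply Lemma 2.2 to the form $V(\hat\theta_0,\cdot,\dots,\cdot)$ with $w=s$ and $z=\hat g$, and then Lemma 5.1 to $\beta^*$. This yields
$$
\tau=B_{\beta^*}(\hat p_2,\hat g)\le C\varepsilon^2B_{\beta^*}(\hat p_2,s)\le C\varepsilon^2\tau^* .
$$
So the quantities in (12) are $O(\varepsilon)$. Averaging (6) for $\beta^*$ over $P^*$ and using Lemma 5.2, we obtain $\Lambda_1y\in\varepsilon\mathcal L(q_{\beta^*})$. $\square$

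### 5.4 Absorption of the errors

**Proposition 5.1.** *There is $\varepsilon=\varepsilon(d)>0$ such that, for every $\varepsilon$-cell, the kernel $\nabla F(x')\cdot x-F(x)$ on $Z\times Z$ belongs to $\mathcal P$.*

*Proof.* Put $\Sigma=\nabla f(x')\cdot x-(d-1)f(x')-f(x)$. Then
$$
dF(x')^{d-1}\big(\nabla F(x')\cdot x-F(x)\big)=\Sigma+\big(f(x)+(d-1)f(x')-dF(x)F(x')^{d-1}\big).
$$
The last bracket is in $\mathcal P$ by Lemma 4.1. So it suffices to prove $\Sigma\in\mathcal P$.

Apply Lemma 4.2(i) to the monomials $\varepsilon^{-2}t^{\gamma(A)}V(A)$ with $\gamma(A)\ne\alpha$. It gives
$$
f(x)-f(\tilde x)=\sum_{\gamma(A)\ne\alpha}\mu_A[A]\langle\gamma(A),\delta\rangle+O(\varepsilon D).
$$
The same sum over all $d$-tuples equals $\sum_i\delta_i\nabla f(\tilde x)\cdot\tilde x_i$. The tuples of type $\alpha$ contribute $KD+O(\varepsilon D)$ to it. Hence
$$
f(x)=f(\tilde x)+\sum_i\delta_i\nabla f(\tilde x)\cdot\tilde x_i-KD+O(\varepsilon D).
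$$
Using $x=\tilde x+\sum\delta_i\tilde x_i$, Euler's identity and (5), we obtain
$$
\Sigma=KD-\sum_\beta\pi_\beta B_\beta(y,y)-\sum_i\delta_i\sum_\beta\tilde\pi_\beta B_\beta(\tilde x_i,y)+O(\varepsilon D).
$$

By Lemma 5.3 and (9), each sum $\sum_\beta\tilde\pi_\beta B_\beta(\tilde x_i,y)$ lies in $\varepsilon\mathcal L(Q)$. By Lemma 4.3, its product with $\delta_i$ is $O(\varepsilon Q)$. By (6) and Lemmas 5.2 and 5.4,
$$
-\sum_\beta\pi_\beta B_\beta(y,y)=\sum_{\beta,P}\pi_\beta\nu_PE_0+O(\varepsilon Q).
$$
Since also $Q_1=O(\varepsilon Q)$, we arrive at
$$
\Sigma=\Big(KD+\sum_{\beta,P}\pi_\beta\nu_PE_0+Q_1\Big)+O(\varepsilon Q).
$$
The bracket minus $Q/C$ belongs to $\mathcal P$. Thus $\Sigma-(1/C-C\varepsilon)Q\in\mathcal P$. The constant $C$ depends only on $d$, so $\Sigma\in\mathcal P$ for a sufficiently small $\varepsilon(d)$. $\square$

## 6 Exact second-order cone formulations

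### 6.1 The representation theorem

**Theorem 6.1.** *For every $d\ge2$ there is a constant $C(d)$ with the following property. If $f$ is a Lorentzian polynomial of degree $d$ in $m$ variables, then*
$$
H(f)=\{(x,\xi)\in\mathbb R^m_+\times\mathbb R_+\ |\ \xi\le f(x)^{1/d}\}
$$
*has a second-order cone representation of size at most $(2m)^{C(d)}$.*

*Proof.* We may assume that every variable occurs in $f$. Take $\varepsilon(d)$ from Proposition 5.1 and the cells from Proposition 3.1.

A square $(ab'+\tilde a\tilde b')^2$ is the trace of a product of two matrices in $\mathcal S^2_+$, one depending on each point. For each cell we therefore have maps $U_j,U_j^*:Z\to\mathcal S^2_+$, $j\le(2m)^C$, with
$$
\nabla F(u)\cdot x-F(x)=\sum_j\operatorname{tr}\big(U_j(x)U_j^*(u)\big)\qquad(x,u\in Z).
$$
Let $H_X$ be the set of pairs $(x,\xi)$ for which there are $\mu_g\ge0$, $\xi_1\in\mathbb R$ and $Y_j\in\mathcal S^2_+$ such that
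$$
\begin{gathered}
x=\sum_g\mu_gg,\qquad\Big(\sum_{g\in G_i}\mu_g\Big)_{i=1}^k\in T,\qquad0\le\xi\le\xi_1,\\
\nabla F(u)\cdot x-\xi_1=\sum_j\operatorname{tr}\big(Y_jU_j^*(u)\big)\quad\text{for all }u\in Z .
\end{gathered}
$$
The last family of equations defines a linear subspace of a finite dimensional space. So $H_X$ has a representation of size at most $(2m)^C$. Taking $Y_j=U_j(x)$ and using homogeneity, we see that $H_X$ contains every $(x,\xi)\in H(f)$ with $x\in X$.

Conversely, let $(x,\xi)\in H_X$. As $\nabla F$ is homogeneous of degree zero, $\xi\le\nabla F(u)\cdot x$ for all $u\in X$. Take $u=x+su_0$ with $u_0\in X$ and $s>0$. Then $u\in X$ and
$$
\xi\le\nabla F(u)\cdot u=F(x+su_0).
$$
Letting $s\to0$ gives $H_X\subset H(f)$.

The domains cover $\{f>0\}$, and $H(f)$ is a convex cone. Hence $H(f)$ is the Minkowski sum of $\mathbb R^m_+\times\{0\}$ and the polynomially many cones $H_X$. $\square$

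**Remark 6.1.** The exponent $C(d)$ cannot be smaller than $d/2$. A representation of size $N$ is given by at most $9N^2+3N(m+1)$ real parameters, and these determine $f$ semialgebraically. The Lorentzian polynomials have nonempty interior in the space of forms [4]. A size $N$ that suffices for all of them must therefore satisfy
$$
9N^2+3N(m+1)\ge\binom{m+d-1}{d}.
$$

**Corollary 6.1.** *Let $p$ be a hyperbolic polynomial of degree $d\ge2$ that is positive inside its hyperbolicity cone. Let $\mathcal C$ be generated by $m$ vectors of the closed hyperbolicity cone. Then $\{(z,\xi)\,|\,z\in\mathcal C,\ 0\le\xi\le p(z)^{1/d}\}$ has a second-order cone representation of size at most $(2m)^{C(d)}$.*

*Proof.* Let $a_j$ be the generators. If they are interior points, $f(x)=p(\sum x_ja_j)$ is stable with nonnegative coefficients, hence Lorentzian [4, Proposition 2.2]. In general $f$ is Lorentzian by continuity. The set in question is a linear image of $H(f)$. $\square$

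The assumption that $\mathcal C$ is polyhedral cannot be dropped. Without it the statement fails for the symmetric $3\times3$ determinant [6].

### 6.2 Application to the inverse Wulff problem

**Theorem 6.2.** *Let $\mathcal K$ be the cone generated by anisotropies $\sigma_1,\dots,\sigma_m$ in $\mathbb R^d$. Then problem (1) is equivalent to a second-order cone program of size at most $(2m)^{C(d)}$. The surface $\Gamma$ enters this program through a single linear equation.*

*Proof.* For $\sigma=\sum x_j\sigma_j$ with $x\ge0$, we have $W_\sigma=\sum x_jW_{\sigma_j}$. Thus $f(x)=|W_\sigma|$ is Lorentzian. Problem (1) has the same optimal vectors $x$ as
$$
\max\ \xi\qquad\text{s.t.}\quad\sum_jx_jL_{\sigma_j}(\Gamma)=L(\Gamma),\quad(x,\xi)\in H(f),
$$
and Theorem 6.1 applies. $\square$

No smoothness, symmetry or strict convexity of the $\sigma_j$ is needed. Crystalline anisotropies are included, and so are the sums of ellipsoidal norms used in [2].

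We finally remove the restriction to a given cone $\mathcal K$ when the surface is polyhedral. Let the unit vectors $\mathbf n_1,\dots,\mathbf n_m$ positively span $\mathbb R^d$, and put
$$
W(h)=\{z\in\mathbb R^d\ |\ z\cdot\mathbf n_j\le h_j,\ j=1,\dots,m\}.
$$

**Theorem 6.3.** *The cone $\{(h,\xi)\,|\,W(h)\ne\emptyset,\ 0\le\xi\le|W(h)|^{1/d}\}$ has a second-order cone representation of size at most $\exp((2m)^{C(d)})$.*

*Proof.* The hyperplanes spanned by the $\mathbf n_j$ cut $\mathbb R^d$ into polynomially many pointed polyhedral cones, which we call chambers. The normal cone of $W(h)$ at a vertex is full dimensional and generated by some of the $\mathbf n_j$. It is therefore a union of chambers. So the support function of $W(h)$ is linear on each chamber.

The anisotropies that are linear on each chamber form a pointed polyhedral cone. Indeed, let $z_a$ be the gradient on chamber $a$. The conditions are $z_a\cdot r\ge0$ and $z_a\cdot r\ge z_b\cdot r$, for all chambers $a,b$ and all extreme rays $r$ of $a$. These are polynomially many inequalities, so the cone has at most $\exp((2m)^C)$ generators $\sigma_l$.

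Put $f(x)=|\sum x_lW_{\sigma_l}|$. Every nonempty $W(h)$ is a translate of one of these sums. Hence $(h,\xi)$ lies in the cone of the theorem if and only if there are $z\in\mathbb R^d$ and $x$ with
$$
z\cdot\mathbf n_j+\sum_lx_l\sigma_l(\mathbf n_j)\le h_j\quad(j=1,\dots,m),\qquad(x,\xi)\in H(f).
$$
Theorem 6.1 completes the proof. $\square$

**Corollary 6.2.** *For a polyhedral surface $\Gamma\subset\mathbb R^d$, the inverse Wulff problem over all anisotropies is a finite second-order cone program. So is Minkowski's problem of reconstructing a polytope from its facet normals and areas. In both cases the conic constraints depend only on the normals.*

*Proof.* Let $a_j>0$ be the total area of the facets with normal $\mathbf n_j$. An anisotropy $\sigma$ gives $h_j=\sigma(\mathbf n_j)$, with $W_\sigma\subset W(h)$ and $L_\sigma(\Gamma)=\sum a_jh_j$. Conversely, for $h\ge0$ the support function of $W(h)$ is an anisotropy of energy at most $\sum a_jh_j$. Thus (1) reduces to maximizing $|W(h)|^{1/d}$ subject to $h\ge0$ and $\sum a_jh_j=\sum a_j$, and Theorem 6.3 applies. By Minkowski's variational argument [18, Section 8.2], a maximizer has facet areas proportional to the $a_j$. $\square$

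## 7 Conclusions

The exactness of conic relaxations for the inverse Wulff problem is not confined to the plane. It holds in every dimension, for every finitely generated cone of anisotropies, and it needs only second-order cones. The only property of volume used for this is that volume polynomials are Lorentzian, and the representation theorem holds for that whole class.

The result concerns the existence and size of exact formulations with real coefficients. The exponent $C(d)$ produced by our proof is very large, so the construction is not a practical numerical method. We do not know the optimal exponent. Nor do we know whether the size in Theorem 6.3 can be made polynomial in the number of facet normals.
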